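\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\hn}[1]{\left\|#1\right\|_{\mathrm H}}

\begin{document}

\title{A Scalar Proof of Convergence for Diffusion $\alpha$-HMM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Diffusion $\alpha$-HMM is a social learning strategy with which a network of agents tracks a changing state of nature. Sui, Zheng, Leng and Vlaski showed that its deterministic reference system converges to a unique fixed point. Their proof constructs a fixed point, determines its sign, steers every trajectory into the negative orthant, and estimates a Jacobian there. In this paper, we obtain the convergence theorem without any of these stages. When log-belief ratios are measured by their oscillation, the reference system is a contraction on the whole space, and this follows from the slope of one scalar function. The argument needs neither connectivity nor identifiability, and gives a geometric rate from the first iteration. We also give short proofs of the two accompanying results, on the location of the fixed point and on the error probability. The limit of the latter is in fact zero under the original hypotheses. A numerical example shows why the choice of norm matters.
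\end{abstract}

\section{Introduction and Related Work}
In social learning, agents on a graph try to identify an unknown state by combining private data with the opinions of their neighbors. The classical rules are designed for a state that never changes \cite{jadbabaie,lalitha}. A changing state calls for a way to forget old data, such as the discounting in adaptive social learning \cite{asl} or the prediction step of a hidden Markov model (HMM) \cite{kayaalp}. Sui \emph{et al.} \cite{sui} proposed a one-parameter rule of the second kind, Diffusion $\alpha$-HMM. Our purpose is to simplify the proof of their convergence theorem, and we begin by recalling their setting.

There are $N$ agents and $M\ge2$ states $\theta_0,\ldots,\theta_{M-1}$. At time $i\ge1$, agent $k$ sees a signal $\boldsymbol{\xi}_{k,i}$, evaluates it with a likelihood model $L_k(\cdot|\theta)$, and forms a probability vector $\boldsymbol{\mu}_{k,i}$ on the states, called its belief. Random quantities are in boldface, and initial beliefs have positive entries. Agent $k$ gives weight $a_{\ell k}\ge0$ to agent $\ell$, with $\sum_{\ell=1}^N a_{\ell k}=1$, and we write $A=[a_{\ell k}]$.

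As in the analysis of \cite{sui}, the true state is held at $\theta_0$, so the law of the signals does not depend on time. For $1\le m\le M-1$, the identifiability of agent $k$ and that of its neighborhood are
\begin{align}
d_k(\theta_m)&\triangleq-\mathbb{E}\left[\log\frac{L_k(\boldsymbol{\xi}_{k,i}|\theta_m)}{L_k(\boldsymbol{\xi}_{k,i}|\theta_0)}\right],\\
b_k(\theta_m)&\triangleq\sum_{\ell=1}^N a_{\ell k}d_\ell(\theta_m).
\end{align}
These numbers are taken to be finite, as they must be for the reference system below to be defined. The next two assumptions will be used only where they are named.

\begin{assumption}[Global Identifiability]\label{as:id}
For each $m\ge1$, the numbers $d_1(\theta_m),\ldots,d_N(\theta_m)$ are nonnegative and not all zero.
\end{assumption}

\begin{assumption}[Strong Connectivity]\label{as:conn}
For all agents $k,\ell$, there is a $j\ge1$ with $[A^j]_{\ell k}>0$.
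\end{assumption}

The first restates \cite[Assumption~2]{sui}. The second is \cite[Assumption~3]{sui} without the requirement of a self-loop.

\subsection{Diffusion $\alpha$-HMM}
Throughout the paper $0<\alpha<1/M$, and
\begin{equation}
\beta\triangleq1-\alpha M>0,\qquad \lambda\triangleq\frac{\beta}{\beta+\alpha}<1.
\end{equation}
Each agent filters as though the state jumped to each other state with probability $\alpha$, and then pools the results of its neighbors geometrically:
\begin{align}
\boldsymbol{\psi}_{k,i}(\theta)&\propto\left(\beta\boldsymbol{\mu}_{k,i-1}(\theta)+\alpha\right)L_k(\boldsymbol{\xi}_{k,i}|\theta),\label{update}\\
\boldsymbol{\mu}_{k,i}(\theta)&\propto\prod_{\ell=1}^N\boldsymbol{\psi}_{\ell,i}(\theta)^{a_{\ell k}}.\label{pool}
\end{align}

\subsection{Log-belief Ratios and the Reference System}
Let $\boldsymbol{x}_{k,i}\in\mathbb{R}^{M-1}$ have entries
\begin{equation}
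\boldsymbol{x}_{k,i}(\theta_m)\triangleq\log\frac{\boldsymbol{\mu}_{k,i}(\theta_m)}{\boldsymbol{\mu}_{k,i}(\theta_0)},\quad 1\le m\le M-1.
\end{equation}
We give every $x\in\mathbb{R}^{M-1}$ the extra coordinate $x_0=0$, and define $F:\mathbb{R}^{M-1}\to\mathbb{R}^{M-1}$ by
\begin{equation}\label{F}
F_m(x)\triangleq\log\frac{\beta e^{x_m}+\alpha S(x)}{\beta+\alpha S(x)},\quad S(x)\triangleq\sum_{n=0}^{M-1}e^{x_n}.
\end{equation}
The same formula gives $F_0(x)=0$, in keeping with the convention. The belief with log-ratios $x$ has entries $e^{x_m}/S(x)$, so \eqref{update} and \eqref{pool} become
\begin{equation}\label{random}
\boldsymbol{x}_{k,i}(\theta_m)=\sum_{\ell=1}^N a_{\ell k}\left(F_m(\boldsymbol{x}_{\ell,i-1})+\log\frac{L_\ell(\boldsymbol{\xi}_{\ell,i}|\theta_m)}{L_\ell(\boldsymbol{\xi}_{\ell,i}|\theta_0)}\right).
\end{equation}
The \emph{reference system} of \cite{sui} has the mean of each log-likelihood ratio in its place:
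\begin{equation}\label{reference}
\hat{x}_{k,i}(\theta_m)=\sum_{\ell=1}^N a_{\ell k}\left(F_m(\hat{x}_{\ell,i-1})-d_\ell(\theta_m)\right).
\end{equation}

\subsection{Choice of Norm}
The only earlier convergence proof for \eqref{reference} known to us is in \cite[Appendices~A and~B]{sui}, and it has four stages. Brouwer's theorem supplies a fixed point. Arguments by contradiction, using the Perron vector of $A$, place it in the negative orthant. An estimate propagated along paths of the graph brings each trajectory into that orthant. Finally, the Jacobian of $F$ is computed to show that $F$ contracts the maximum norm there. The restriction to a region cannot simply be dropped, since $F$ can expand that norm elsewhere (Section~\ref{sec:example}).

We use instead the oscillation
\begin{equation}\label{norm}
\hn{x}\triangleq\max_{0\le m,n\le M-1}|x_m-x_n|.
\end{equation}
This is a norm on $\mathbb{R}^{M-1}$: it is a maximum of absolute values of linear forms, and $\hn{x}\ge\|x\|_\infty$ because $x_0=0$.

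\begin{remark}
The distance $\hn{x-y}$ is Hilbert's projective distance between the corresponding beliefs. Pairing it with the contraction principle is an idea of Birkhoff \cite{birkhoff}. Atar and Zeitouni \cite{atar} brought it to single-agent filtering, where it is now standard \cite{legland,feng}. Birkhoff's theorem on positive matrices implies our inequality \eqref{contraction}, with the better constant $\beta/(\beta+2\alpha)$, so we claim neither the metric nor that inequality as new. Proofs of Birkhoff's theorem proceed, for example, by optimizing a cross-ratio \cite[Sec.~2]{cohen}, or by differentiating along a segment and bounding the total variation between rows of the Jacobian \cite[Appendix~A]{li}. We use neither the theorem nor these arguments. With equal exit probabilities, prediction acts on each entry of a normalized belief separately, and the scalar mean value theorem is enough. Our contribution is this shortcut, together with the observation that it settles the network problem in a single stage.
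\end{remark}

Section~\ref{sec:analysis} states the three results of \cite{sui}, with the same numbering and in equal or stronger form. Section~\ref{sec:example} compares the two norms on an example. The appendices contain the complete proofs. Beyond elementary calculus and linear algebra, they use only Banach's contraction principle.

\section{Convergence Analysis}\label{sec:analysis}
The first result says that at an equilibrium of the reference system, every agent prefers the true state.

\begin{lemma}\label{lem}
Under Assumptions~\ref{as:id} and~\ref{as:conn}, every fixed point $\hat{x}^\infty$ of \eqref{reference} satisfies
\begin{equation}
\hat{x}^\infty_k(\theta_m)<-b_k(\theta_m)\le0
\end{equation}
for all $k$ and all $m\ge1$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lem}.
\end{proof}

In \cite{sui} this lemma also asserts that a fixed point exists. Here existence is part of the main theorem, whose proof does not use the lemma.

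\begin{theorem}\label{thm:main}
Let $0<\alpha<1/M$. The system \eqref{reference} has exactly one fixed point $\hat{x}^\infty$. For every initial condition and every $i\ge0$,
\begin{equation}\label{rate}
\max_k\hn{\hat{x}_{k,i}-\hat{x}_k^\infty}\le\lambda^i\max_k\hn{\hat{x}_{k,0}-\hat{x}_k^\infty}.
\end{equation}
In particular, $\hat{x}_{k,i}(\theta_m)\to\hat{x}_k^\infty(\theta_m)$ for all $k$ and $m$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Theorem~\ref{thm:main} holds for every left-stochastic $A$ and all real values of $d_k(\theta_m)$. Thus the prediction step alone causes convergence, while connectivity and identifiability serve to locate the limit. The rate satisfies $\lambda<1-\alpha$, since $\alpha+\beta<1$. By comparison, the proof in \cite{sui} gives the rate $1-\alpha$ in the maximum norm, after an unspecified entrance time.

We turn to the random recursion \eqref{random}, under the noise condition of \cite[Assumption~4]{sui}.

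\begin{assumption}[Bounded Log-Likelihood Ratio]\label{as:noise}
For some $C>0$ and all $k$, $i$ and $m\ge1$, almost surely,
\begin{equation}
\left|\log\frac{L_k(\boldsymbol{\xi}_{k,i}|\theta_m)}{L_k(\boldsymbol{\xi}_{k,i}|\theta_0)}+d_k(\theta_m)\right|\le C.
\end{equation}
\end{assumption}

An error occurs when some agent ranks a wrong state at least as high as $\theta_0$. Its probability at time $i$ is
\begin{equation}
p_i^e\triangleq\mathbb{P}\left[\boldsymbol{U}_i\ge0\right],\qquad \boldsymbol{U}_i\triangleq\max_{k}\max_{m\ge1}\boldsymbol{x}_{k,i}(\theta_m).
\end{equation}

\begin{theorem}\label{thm:error}
Let $0<\alpha<1/M$, let Assumptions~\ref{as:id}--\ref{as:noise} hold, and suppose that
\begin{equation}\label{margin}
\gamma\triangleq\min_k\min_{m\ge1}b_k(\theta_m)-C>0.
\end{equation}
Then $p_i^e\le\mathbb{P}[\boldsymbol{U}_0\ge i\gamma]$ for all $i$. Consequently,
\begin{equation}\label{errorbound}
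\lim_{i\to\infty}p_i^e=0<\frac{C}{-\alpha\overline{x}^\infty},
\end{equation}
where $\overline{x}^\infty\triangleq\max_k\max_{m\ge1}\hat{x}_k^\infty(\theta_m)<0$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:error}.
\end{proof}

Condition \eqref{margin} is the hypothesis of \cite[Theorem~2]{sui}, and the right side of \eqref{errorbound} is the bound obtained there. The drift estimate in our proof comes from \cite[Appendix~C]{sui}, where it prepares for a moment bound and Markov's inequality. We only observe that it already finishes the proof. For deterministic initial beliefs, it gives $p_i^e=0$ as soon as $i>\boldsymbol{U}_0/\gamma$. The persistent steady-state errors discussed in \cite{sui} can therefore arise only outside the hypotheses of this theorem.

\section{Numerical Example}\label{sec:example}
The following computation is not needed for the proofs. Take $M=3$ and $\alpha=1/20$, so that $\lambda=17/18$, and let
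\begin{equation*}
x=(\log100,\log400),\qquad y=(\log200,\log200).
\end{equation*}
From \eqref{F},
\begin{align*}
F(x)&=\left(\log\tfrac{2201}{518},\log\tfrac{7301}{518}\right),\\
F(y)&=\left(\log\tfrac{3801}{418},\log\tfrac{3801}{418}\right).
\end{align*}
The difference $x-y\approx(-0.693,0.693)$ thus becomes $F(x)-F(y)\approx(-0.761,0.438)$. Its maximum norm grows from $0.693$ to $0.761$. Its oscillation falls from $1.386$ to $1.199$, below the guaranteed value $\lambda\log4\approx1.309$.

\appendices

\section{Proof of Lemma 1}\label{app:lem}
By \eqref{F}, $e^{F_m(x)}$ is an average of $e^{x_m}$ and $1$ with positive weights. So $F_m(x)$ lies strictly between $0$ and $x_m$, or else $F_m(x)=x_m=0$. In either case,
\begin{equation}\label{shrink}
F_m(x)=c\,x_m\quad\text{for some }c=c(x,m)\in(0,1).
\end{equation}

Fix $m\ge1$, and let $z,b\in\mathbb{R}^N$ have entries $\hat{x}_k^\infty(\theta_m)$ and $b_k(\theta_m)$. By \eqref{shrink}, the fixed-point equation reads $z=Bz-b$, where $B_{k\ell}=a_{\ell k}c_\ell$ with $c_\ell\in(0,1)$. The matrix $B$ is nonnegative with row sums less than one, so
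\begin{equation}\label{series}
z=-b-\sum_{j\ge1}B^jb.
\end{equation}
We have $b\ge0$ by Assumption~\ref{as:id}. Also $b\ne0$, since some $d_\ell(\theta_m)$ is positive and, by Assumption~\ref{as:conn}, no row of $A$ vanishes. As $B$ and $A^\top$ have the same zero pattern, Assumption~\ref{as:conn} makes every entry of $\sum_{j\ge1}B^j$ positive. Hence \eqref{series} gives $z<-b$ in every coordinate. \hfill$\square$

\section{Proof of Theorem 1}\label{app:main}
We claim that, for all $x,y\in\mathbb{R}^{M-1}$,
\begin{equation}\label{contraction}
\hn{F(x)-F(y)}\le\lambda\hn{x-y}.
\end{equation}
For $0\le m\le M-1$, consider the log-beliefs
\begin{equation*}
u_m=x_m-\log S(x)\le0,\qquad v_m=y_m-\log S(y)\le0.
\end{equation*}
Let $[p,q]$ be the smallest interval containing all the differences $u_m-v_m$. Its length is $\hn{x-y}$. Moreover $p\le0\le q$, because $\sum_me^{u_m}=\sum_me^{v_m}=1$.

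The function $g(t)=\log(\beta e^t+\alpha)$ satisfies
\begin{equation}
0<g'(t)=\frac{\beta}{\beta+\alpha e^{-t}}\le\lambda\qquad\text{for }t\le0.
\end{equation}
By the mean value theorem, $g(u_m)-g(v_m)$ is $u_m-v_m$ times a factor in $[0,\lambda]$. Since $p\le0\le q$, it lies in $[\lambda p,\lambda q]$. Now \eqref{F} says that $F_m(x)=g(u_m)-g(u_0)$ and $F_m(y)=g(v_m)-g(v_0)$. So the numbers $F_m(x)-F_m(y)$, $0\le m\le M-1$, all lie in one translate of $[\lambda p,\lambda q]$. This proves \eqref{contraction}.

Let $G$ denote one step of \eqref{reference}, acting on $X=(X_1,\ldots,X_N)\in(\mathbb{R}^{M-1})^N$. The terms $d_\ell(\theta_m)$ cancel in differences, so for every agent $k$,
\begin{equation}
\begin{aligned}
\hn{G_k(X)-G_k(Y)}&\le\sum_{\ell=1}^N a_{\ell k}\hn{F(X_\ell)-F(Y_\ell)}\\
&\le\lambda\max_\ell\hn{X_\ell-Y_\ell}.
\end{aligned}
\end{equation}
Thus $G$ is $\lambda$-Lipschitz for the norm $\max_k\hn{X_k}$ on a finite-dimensional, hence complete, space. Banach's principle states that a self-map of a nonempty complete metric space with Lipschitz constant less than one has exactly one fixed point. Call it $\hat{x}^\infty$. Taking $Y=\hat{x}^\infty$ and iterating gives \eqref{rate}. \hfill$\square$

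\section{Proof of Theorem 2}\label{app:error}
By \eqref{shrink}, $F_m(x)\le\max\{x_m,0\}$. Inserting this in \eqref{random}, and using Assumption~\ref{as:noise} and \eqref{margin}, we get almost surely
\begin{equation}
\boldsymbol{U}_i\le\max\{\boldsymbol{U}_{i-1},0\}-\gamma.
\end{equation}
By induction, $\boldsymbol{U}_i\le\max\{\boldsymbol{U}_0-i\gamma,-\gamma\}$. Hence $p_i^e\le\mathbb{P}[\boldsymbol{U}_0\ge i\gamma]$, which tends to zero because $\boldsymbol{U}_0$ is finite. Finally, $\overline{x}^\infty<0$ by Lemma~\ref{lem}, so the right side of \eqref{errorbound} is positive. \hfill$\square$

\end{document}
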